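# Optimal Online Allocation of Computation in Suboptimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warm-started controller pays for the solver iterations it runs, and pays in closed-loop cost for those it omits. Karapetyan, Balta, Iannelli and Lygeros bounded the second payment by a weighted pathlength of the trajectory. We ask how well the iterations can be allocated when this path is revealed step by step and the horizon is not announced. The solver converges linearly at a freely chosen rate, and its work is proportional to the logarithm of the inverse rate. The bound plus the work can be kept below $\alpha$ times the bound plus $\beta$ times the work of every hindsight schedule on the same path if and only if
$$\beta>1\quad\text{and}\quad(\alpha-1)(\beta-1)e^{\beta}\ge 1 .$$
The optimal competitive ratio is therefore $r^\star\approx1.4777$, the root of $(r-1)^2e^r=1$ with $r>1$. A deterministic stopping tolerance attains it, and neither randomization nor an additive constant improves it. The same characterization holds when errors are charged in any power $p\ge1$, which includes quadratic costs. With whole iterations of rate $\eta$, the ratio is at most $r^\star\eta^{-p}$.

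## I. Introduction

Controllers that solve an optimization problem at every sample rarely solve it exactly. They start from the previous input, run a few iterations, and apply the result. Such schemes are known to be stable when enough iterations are run [3], [4]. When computation has a price, because it uses energy or a shared processor, the designer must also decide how much to spend at each sample.

Karapetyan et al. [1] provide a way to evaluate this decision. They bound the extra cost relative to an incrementally stable benchmark by the increments of the trajectory, each weighted by the convergence rates used from then on. They propose the bound both for distributing computation over time and for monitoring the loss during operation.

These two uses are in tension. The best distribution depends on the whole path, and only its past is known. An iteration done now pays off if a long quiet period follows. It is largely wasted if the run ends, or if a large movement makes the present error irrelevant. This leads to two questions.

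1. *How much is lost by choosing the rates online rather than in hindsight?*
2. *Which stopping criterion loses the least?*

We answer both for the bound of [1], assuming an unannounced horizon and no cap on the work per sample. The contributions are as follows.

a) *We construct a stopping tolerance that attains every pair $(\alpha,\beta)$ with $\beta>1$ and $(\alpha-1)(\beta-1)e^\beta\ge1$*, for every error power $p\ge1$ (Theorem 1).

b) *We prove that no other pair is attainable*, even by randomized rules with an additive constant (Theorem 2). The hard instances are control problems in which the bound equals the true suboptimality gap.

c) *We extend the guarantee to whole iterations*, and, for $p=1$ under a small-gain condition, to hindsight schedules that generate their own closed-loop trajectories (Corollaries 2 and 3).

Time-varying iteration counts for model predictive control (MPC) are analyzed in [2]. Recent work allocates a finite budget online in a prediction-correction method and compares it with uniform allocation [5], or allocates iterations across warm-started problems of different fidelity [6]. Competitive guarantees for choosing the warm start itself are given in [7]. We know of no earlier competitive ratio for the problem studied here.

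The closest results come from online algorithms. If $p=1$ and one iteration removes the entire error, our problem becomes TCP acknowledgment. Its optimal ratio is $2$ for deterministic rules [8] and $e/(e-1)\approx1.582$ for randomized ones [9], [10]; more general delay costs are treated in [11]. A linearly convergent solver instead removes only a fraction of the error. The balancing idea of [8] still applies and gives the ratio $2$ (Remark 3).

If there is an initial error and no later movement, the problem is a multislope ski rental problem with a continuum of slopes. From the solution of multislope ski rental [12] we borrow the idea of spending as fast as the target ratio allows. We also use the standard notion of a work function [13]. The main new step is an integral inequality (Lemma 2), which shows that arbitrary later movements do not increase the optimal ratio.

Section II formulates the problem. Sections III and IV prove the upper and lower bounds, and Section V applies them to MPC.

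*Notation:* Vector norms are Euclidean, $\|x\|_Q^2=x^\top Qx$, and logarithms are natural. Empty sums are zero. A hat marks a schedule chosen in hindsight.

## II. Preliminaries and Problem Setup

Following [1], consider the system
$$x_{k+1}=f_0(k,x_k)+g(k,x_k,u_k),\qquad u_k\in\mathcal U,$$
with $\mathcal U$ bounded. A benchmark policy $\mu^\star$ generates the trajectory $x^\star$ from $x_0^\star=x_0$. The suboptimality gap $\mathcal R_T$ is the cost of the implemented policy over $T$ steps, including a terminal cost, minus that of the benchmark.

**Assumption 1** (Benchmark). All trajectories considered stay in a set on which the following hold.

i. Each $\mu_k^\star$ is $L$-Lipschitz, and $\|\mu^\star_k(x)-\mu^\star_{k-1}(x)\|\le a_k$.

ii. The benchmark loop is exponentially incrementally input-to-state stable. That is, for some $c_0,c_w>0$ and $\rho\in(0,1)$, a trajectory $x'$ perturbed by additive terms $\xi_i$ satisfies
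$$\|x_k'-x_k^\star\|\le c_0\rho^k\|x_0'-x_0^\star\|+c_w\sum_{i<k}\rho^{k-i-1}\|\xi_i\| .$$

iii. The map $g$ is $L_u$-Lipschitz in $u$. The costs are Lipschitz, with constant $M_x$ in the state and $M_u$ in the input.

**Assumption 2** (Solver). For any rate $\eta_k\in(0,1]$, chosen after $x_k$ is measured, the solver returns an input with
$$\|u_k-\mu_k^\star(x_k)\|\le\eta_k\|u_{k-1}-\mu_k^\star(x_k)\| .$$

The rate $\eta_k=1$ corresponds to holding the input.

**Gap bound:** Let $\delta_0$ be a known bound on $\|u_{-1}-\mu_0^\star(x_0)\|$, and let $\delta_k=a_k+L\|x_k-x_{k-1}\|$ for $k\ge1$. We call $\delta_k$ the *drift*. Define
$$\varepsilon_{-1}=0,\qquad \varepsilon_k=\eta_k(\varepsilon_{k-1}+\delta_k). \tag{1}$$
Lemmas 1 and 2 and Theorem 1 of [1] give $\|u_k-\mu^\star_k(x_k)\|\le\varepsilon_k$ and
$$\sum_{k\le T}\|x_k-x_k^\star\|\le\frac{c_wL_u}{1-\rho}\sum_{k<T}\varepsilon_k,\qquad 
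\mathcal R_T\le \bar M\sum_{k<T}\varepsilon_k=\bar M\sum_{k<T}\delta_k\tilde\eta_k . \tag{2}$$
Here $\tilde\eta_k=\sum_{i=k}^{T-1}\prod_{j=k}^i\eta_j$ and $\bar M=M_u+c_wL_u(M_uL+M_x)/(1-\rho)$. Their proofs work along a single trajectory and do not use $\eta_k<1$.

Other powers of the error also arise. For the unconstrained linear-quadratic regulator with the Riccati terminal weight $P$, completing squares gives
$$\mathcal R_T=\sum_{k<T}\|u_k-\mu^\star(x_k)\|^2_{R+B^\top PB}\le\|R+B^\top PB\|\sum_{k<T}\varepsilon_k^2 .$$

**Allocation problem:** Fix $p\ge1$. The number of iterations needed to reach the rate $\eta_k$ is proportional to $\log(1/\eta_k)$, so we define the *work* at step $k$ as $s_k=p\log(1/\eta_k)\ge0$. For a schedule $s=(s_k)$, write $\varepsilon_k(s)$ for the solution of (1), and set
$$E_T(s)=\sum_{k<T}w_k\,\varepsilon_k(s)^p,\qquad S_T(s)=\sum_{k<T}s_k .$$
The weights $w_k>0$ convert error into units of work. For example, take $p=1$ and a price $\lambda$ per unit of work. With $w_k=\bar M/\lambda$, (2) gives $\mathcal R_T+\lambda S_T\le\lambda(E_T+S_T)$.

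**Definition 1.** An *online rule* chooses $s_k$ from $(\delta_j,w_j)_{j\le k}$. It is *$(\alpha,\beta)$-competitive* if
$$E_T(s)+S_T(s)\le\alpha E_T(\hat s)+\beta S_T(\hat s) \tag{3}$$
for all drifts and weights, all horizons $T$, and all schedules $\hat s$. It has *ratio* $r$ if it is $(r,r)$-competitive.

For a deterministic rule, (3) also holds when the drift is generated in closed loop. The schedule $\hat s$ is then evaluated on the same realized drift.

**Remark 1.** A hard total budget $B$ cannot replace the price. Take $w_k=1$ and $\delta_k$ proportional to $K^k$. As $K\to\infty$, spending $B$ at step $T-1$ gives $E_T\le(1+o(1))e^{-B}\delta_{T-1}^p$. Every rule has $E_T\ge e^{-s_{T-1}}\delta_{T-1}^p$. To stay within a factor $C$ for all $T$, it must spend nearly $B-\log C$ at *every* step.

## III. Analysis of the Stopping Rule

Fix $\beta>1$ and put
$$\alpha=1+\frac{e^{-\beta}}{\beta-1},\qquad \kappa=\frac{\alpha}{\beta}. \tag{4}$$
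Set $\Phi_{-1}\equiv0$. For $k\ge 0$ and $v\ge0$, define the work function
$$\Phi_k(v)=\min_{\hat s\in[0,\infty)^{k+1}}\big\{\kappa E_{k+1}(\hat s)+S_{k+1}(\hat s)+\kappa v\,\varepsilon_k(\hat s)^p\big\}.$$
It uses only data known at step $k$. The smallest value of the right side of (3) is $\beta\Phi_{T-1}(0)$. The argument $v$ represents the total weight of a future period without drift.

Define the *tolerance*
$$\theta_k=\left(\int_0^\infty e^{-\beta[\Phi_k(v)-\Phi_k(0)]}\,dv\right)^{-1/p}, \tag{5}$$
with $\theta_k=0$ if the integral diverges. The *stopping rule* works until the error bound meets the tolerance:
$$s_k=\min\{s\ge0:\ e^{-s/p}(\varepsilon_{k-1}+\delta_k)\le\theta_k\}. \tag{6}$$

### A. Upper Bound

**Theorem 1.** *Let $p\ge1$ and $\beta>1$, and let $\alpha$ be given by (4). Then the rule (6) is well defined and $(\alpha,\beta)$-competitive. In particular, $\beta=r^\star$ gives the ratio $r^\star$.*

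The proof splits each step into the arrival of drift and the payment for error. Three lemmas show that an arrival raises the tolerance by at least as much as it raises the error bound.

Fix $k\ge0$. For $t,v\ge0$, let
$$H(\hat s,v,t)=\kappa E_k(\hat s)+S_{k+1}(\hat s)+\kappa v\,e^{-\hat s_k}\big(\varepsilon_{k-1}(\hat s)+t\big)^p,$$
$$F_t(v)=\min_{\hat s\in[0,\infty)^{k+1}}H(\hat s,v,t)-\Phi_{k-1}(0).$$
The minimum is attained because $H\ge S_{k+1}$. We have $F_t(0)=0$, and $F_t(v)$ is nondecreasing in $t$. As a minimum of affine functions of $v$ with bounded slopes, $F_t$ is concave and Lipschitz. Moreover,
$$F_0=\Phi_{k-1}-\Phi_{k-1}(0),\qquad \Phi_k(v)=\Phi_{k-1}(0)+F_{\delta_k}(v+w_k). \tag{7}$$
The second identity is the definition of $\Phi_k$. The first is immediate for $k=0$. For $k\ge1$, it holds because when $t=0$, moving the work $\hat s_k$ to step $k-1$ does not increase $H$.

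**Lemma 1.** *Let $t>0$. The derivative $y=F_t'$ exists on $(0,\infty)$ and is continuous, positive, bounded and nonincreasing. There is a $v_*>0$ such that $y(v)=1/v$ for $v\ge v_*$. For each $v>0$, some minimizer of $H(\cdot,v,t)$ satisfies*
$$\partial_tH=p\,\kappa^{1/p}\,v\,y(v)\,\tau(v)^{1/p},\qquad\text{where }\ \tau(v)=\frac{1}{y(\min\{v,v_*\})}. \tag{8}$$

*Proof.* Each $\varepsilon_j(\hat s)$ is a nonnegative combination of exponentials of linear functions of $\hat s$. It is therefore log-convex or zero, and $\varepsilon_{k-1}(\hat s)+t$ is log-convex. Hence $H$ is jointly convex in $(\hat s,\log v)$, and $F_t$ is convex in $\log v$.

Concavity in $v$ makes the left derivative of $F_t$ at least its right derivative. Convexity in $\log v$ gives the reverse inequality. So $y$ exists and is continuous, $y$ is nonincreasing, and $v\,y(v)$ is nondecreasing.

For any minimizer at $v$, the affine function $H(\hat s,\cdot,t)-\Phi_{k-1}(0)$ touches $F_t$ from above at $v$. Thus
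$$y(v)=\kappa e^{-\hat s_k}\big(\varepsilon_{k-1}(\hat s)+t\big)^p, \tag{9}$$
which is positive and bounded.

At a minimizer, the derivative of $H$ in $\hat s_k$ is $1-v\,y(v)$. Therefore $v\,y(v)\le1$, with equality if $\hat s_k>0$. If $\hat s_k=0$, then (9) gives $v\,y(v)\ge\kappa vt^p$. So $v\,y(v)=1$ for all large $v$. Let $v_*$ be the first point where equality holds. It is positive because $y$ is bounded, and equality persists beyond it by monotonicity.

For $v<v_*$, every minimizer has $\hat s_k=0$. A limit point of these minimizers as $v\uparrow v_*$ is a minimizer at $v_*$ with $\hat s_k=0$. For $v\ge v_*$, change its last entry to $\log(v/v_*)$. The result is a minimizer at $v$, since $F_t(v)=F_t(v_*)+\log(v/v_*)$.

For all these minimizers, (9) gives $\varepsilon_{k-1}(\hat s)+t=(\kappa\tau(v))^{-1/p}$. Substituting this into $\partial_tH=p\,v\,y(v)/(\varepsilon_{k-1}(\hat s)+t)$ proves (8). ∎

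The next inequality determines the constant in (4).

**Lemma 2.** *In the setting of Lemma 1, let $G=e^{-\beta F_t}$ and $Z=\int_0^\infty G\,dv$. Then $Z<\infty$ and*
$$\beta\int_0^\infty v\,y(v)\,\tau(v)^{1/p}\,G(v)\,dv\ \ge\ \kappa^{-1/p}Z^{1+1/p}. \tag{10}$$

*Proof.* Replacing $F_t(v)$ by $F_t(v_*v)$ multiplies both sides by $v_*^{-1-1/p}$, so assume $v_*=1$. Then $y\ge1$ on $(0,1]$. The function $\tau$ is nondecreasing and equals $1$ on $[1,\infty)$.

Put $b=\beta F_t(1)\ge\beta$ and $G_1=G(1)=e^{-b}$. For $v\ge1$ we have $G(v)=G_1v^{-\beta}$, so
$$Z=\int_0^1G\,dv+\frac{G_1}{\beta-1}<\infty .$$

Since $-G'=\beta yG$, the left side of (10) equals
$$\int_0^\infty\!\!\int_z^\infty\tau(v)^{1/p}\,\big(-G'(v)\big)\,dv\,dz .$$
For $z\ge1$, the inner integral is $G(z)$. For $z<1$, monotonicity of $\tau$ makes it at least $\tau(z)^{1/p}(G(z)-G_1)+G_1$. Hence the left side of (10) is at least
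$$\int_0^1\tau^{1/p}(G-G_1)\,dz+\frac{\beta G_1}{\beta-1}=\int\tau^{1+1/p}\,d\nu .$$
Here $\nu$ is the positive measure with density $y\,(G-G_1)$ on $(0,1)$ and an atom of mass $\beta G_1/(\beta-1)$ at $1$. The equality uses $\tau y=1$ on $(0,1)$.

This measure satisfies
$$\int\tau\,d\nu=\int_0^1G\,dz-G_1+\frac{\beta G_1}{\beta-1}=Z .$$
Its total mass is
$$|\nu|=\frac{1-G_1}{\beta}-\frac{bG_1}{\beta}+\frac{\beta G_1}{\beta-1}
=\frac1\beta\left[1+e^{-b}\Big(\frac1{\beta-1}+\beta-b\Big)\right]\le\frac\alpha\beta=\kappa,$$
because $b\ge\beta$. Jensen's inequality now gives
$$\int\tau^{1+1/p}\,d\nu\ge |\nu|^{-1/p}Z^{1+1/p}\ge\kappa^{-1/p}Z^{1+1/p}.\qquad∎$$

For $t\ge0$, write $Z(t)=\int_0^\infty e^{-\beta F_t}\,dv\in(0,\infty]$ and $\Theta(t)=Z(t)^{-1/p}$. By (7), $\Theta(0)=\theta_{k-1}$.

**Lemma 3.** *For every $t\ge0$, $\Theta(t)\ge\theta_{k-1}+t$.*

*Proof.* Fix $t>0$ and $v>0$. Use the minimizer from Lemma 1 as a competitor at $t'<t$. This gives
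$$\liminf_{t'\uparrow t}\frac{F_t(v)-F_{t'}(v)}{t-t'}\ge p\,\kappa^{1/p}\,v\,y(v)\,\tau(v)^{1/p}.$$
Since $e^x-1\ge x$,
$$Z(t')-Z(t)\ge\beta\int_0^\infty(F_t-F_{t'})\,e^{-\beta F_t}\,dv ,$$
and the integrand is nonnegative. Fatou's lemma and Lemma 2 yield
$$\liminf_{t'\uparrow t}\frac{Z(t')-Z(t)}{t-t'}\ge p\,Z(t)^{1+1/p}.$$
Thus $\Theta'(t)\ge1$ wherever the derivative exists. The function $\Theta$ is nondecreasing, so it is differentiable almost everywhere and
$$\Theta(t)-\Theta(0)\ge\int_0^t\Theta'\ge t.\qquad∎$$

*Proof of Theorem 1.* We show by induction that $\varepsilon_k\le\theta_k$ and
$$s_k+w_k\varepsilon_k^p\le\beta\,[\Phi_k(0)-\Phi_{k-1}(0)]. \tag{11}$$
Initially $\varepsilon_{-1}=\theta_{-1}=0$. If $\varepsilon_{k-1}+\delta_k=0$, then $s_k=\varepsilon_k=0$, and (11) holds because its right side is nonnegative by (7).

Otherwise, the induction hypothesis and Lemma 3 give
$$0<\varepsilon_{k-1}+\delta_k\le\Theta(\delta_k). \tag{12}$$
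In particular, $Z(\delta_k)$ is finite. Let $F=F_{\delta_k}$, and define
$$m(v)=e^{\beta F(v)}\int_v^\infty e^{-\beta F}\,dz=\int_0^\infty e^{-\beta[F(v+z)-F(v)]}\,dz .$$
The function $m$ is finite, and it is nondecreasing because $F$ is concave. We have $m(0)=\Theta(\delta_k)^{-p}$. By (7), $m(w_k)=\theta_k^{-p}$, so $\theta_k>0$. Hence (6) is well defined and ensures $\varepsilon_k\le\theta_k$.

The derivative of $\log\int_v^\infty e^{-\beta F}dz$ is $-1/m(v)$. Integrating it over $[0,w_k]$ gives
$$\log\frac{m(w_k)}{m(0)}+\int_0^{w_k}\frac{dv}{m(v)}=\beta F(w_k)=\beta\,[\Phi_k(0)-\Phi_{k-1}(0)].$$
The first term equals $p\log(\Theta(\delta_k)/\theta_k)$ and is nonnegative. By (6) and (12), it is at least $s_k$. The second term is at least $w_k/m(w_k)=w_k\theta_k^p\ge w_k\varepsilon_k^p$. This proves (11).

Summing (11) gives $E_T+S_T\le\beta\Phi_{T-1}(0)$, which is (3). Finally, (4) gives $\alpha=\beta$ exactly when $\beta=r^\star$. ∎

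In particular, the rule competes with the best constant rate without knowing the horizon or the pathlength.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and apply (6) with $p=1$, $\beta=r^\star$ and $w_k=\bar M/\lambda$. Then, for every $T$,*
$$\mathcal R_T+\lambda S_T\le2r^\star\Big(\lambda\bar M\,T\sum_{k<T}\delta_k\Big)^{1/2}.$$

*Proof.* A constant schedule $\hat s_k=s>0$ has $\tilde\eta_k\le1/(e^s-1)\le1/s$. Apply (2) and (3), and take the infimum over $s$. ∎

### B. Interpretation of the Rule

For $p=1$, the case of the bound in [1], the tolerance can be computed without solving an optimization problem.

**Proposition 1.** *Let $p=1$ and $y_k=\Phi_k'$. Then $y_{-1}=0$ and*
$$y_k(v)=\min\Big\{y_{k-1}(v+w_k)+\kappa\delta_k,\ \frac1{v+w_k}\Big\}.$$

The proof is in the appendix. It shows that each step adds at most one piece to $y_k$. Every piece is a constant or has the form $D+1/(v+W)$. Evaluating (5) therefore takes at most $k+2$ scalar integrals, whatever the dimension of the plant.

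Suppose, for example, that $w_k=w$ and only $\delta_0$ is nonzero. Then
$$y_k(v)=\min\Big\{\kappa\delta_0,\ \frac1{v+(k+1)w}\Big\},$$
and eventually $\theta_k=(\beta-1)/((k+1)w)$. The rule tightens its tolerance harmonically during a quiet period. By Lemma 3, it relaxes the tolerance when drift arrives.

In this example the rule's total cost is $O(\log T)$. A fixed positive iteration count or a fixed tolerance costs order $T$, so neither has a finite ratio.

**Remark 2.** Theorem 1 also covers the recursion $\varepsilon_k=e^{-s_k/p}(\gamma_k\varepsilon_{k-1}+\delta_k)$, where $\gamma_k>0$ is revealed at step $k$. Divide $\varepsilon_k$ and $\delta_k$ by $\Gamma_k=\gamma_0\cdots\gamma_k$, and multiply $w_k$ by $\Gamma_k^p$. This allows a mandatory number of iterations per sample, with $s_k$ counting the additional work.

**Remark 3.** A simpler rule chooses $s_k$ so that $s_k=w_k\varepsilon_k^p$. It stores only $\varepsilon_{k-1}$ and has ratio $2$, as shown in the appendix.

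## IV. Optimality of the Stopping Rule

The converse holds for constant weights and arbitrarily short paths.

**Theorem 2.** *Let $p\ge1$, $w_k=w>0$, $\alpha,\beta,\bar\delta>0$ and $C\ge0$. Suppose that a possibly randomized online rule satisfies*
$$\mathbb E\,[E_T(s)+S_T(s)]\le\alpha E_T(\hat s)+\beta S_T(\hat s)+C$$
*for all $T$, all $\hat s$, and all fixed drift sequences with $\sum_k\delta_k\le\bar\delta$. Then $\beta>1$ and $(\alpha-1)(\beta-1)e^\beta\ge1$.*

*Proof.* Rescale the drift so that $w=1$. The cost is convex in $s$, so the deterministic online rule $\mathbb E\,s_k$ satisfies the same inequality. We may therefore assume that the rule is deterministic.

For $t\ge0$, define
$$\Psi(t)=\min_{s\ge0}\{\alpha te^{-s}+\beta s\}=\begin{cases}\alpha t,&t\le\beta/\alpha,\\ \beta+\beta\log(\alpha t/\beta),&t\ge\beta/\alpha .\end{cases}$$
The integral $\int_0^\infty e^{-\Psi}\,dt$ is infinite if $\beta\le1$. Otherwise it equals
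$$\frac1\alpha\Big(1+\frac{e^{-\beta}}{\beta-1}\Big).$$
If the conclusion fails, this integral exceeds $1$. By convergence of Riemann sums, there are then $t_0,\zeta,h_0>0$ such that
$$h\sum_{1\le n\le t_0/h}e^{-\Psi(nh)-2\zeta}>1\qquad\text{for all }0<h\le h_0. \tag{13}$$

*One phase.* After any history, present the drift $h^{1/p}$, with $h\le h_0$, followed by zeros. Let $\sigma_n$ be the work done in the first $n$ steps of this phase. Put $z_n=he^{-\sigma_n}$ and $A_n=z_1+\dots+z_n$.

The rule's cost $C_n$ over these $n$ steps is at least $\sigma_n+A_n$. Therefore
$$h\sum_{n\ge1}e^{-C_n}\le\sum_{n\ge1}z_ne^{-A_n}\le\sum_{n\ge1}\big(e^{-A_{n-1}}-e^{-A_n}\big)\le1 .$$
Comparing with (13), we find an $n$ with $C_n\ge\Psi(nh)+2\zeta$. End the phase after that step.

*Repetition.* Choose $K>1$ so large that $\Lambda=(K/(K-1))^p$ satisfies $\beta\log\Lambda\le\zeta$. Run $J$ phases, each opening with a drift $K$ times that of the preceding phase. Take the first drift so small that every phase has $h\le h_0$ and the total drift is at most $\bar\delta$.

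In a phase with parameter $h$, the sum of all drifts so far is at most $(\Lambda h)^{1/p}$. A hindsight schedule that works only at the first step of each phase can therefore keep that phase's contribution to $\alpha E_T+\beta S_T$ at most
$$\Psi(\Lambda nh)\le\Psi(nh)+\beta\log\Lambda\le\Psi(nh)+\zeta .$$
At the end of the last phase, the rule's cost exceeds $\alpha E_T(\hat s)+\beta S_T(\hat s)$ by at least $J\zeta$. Taking $J>C/\zeta$ gives a contradiction. ∎

Theorems 1 and 2 together prove the characterization in the abstract.

**Remark 4.** The lower bound also applies to the true gap. Let $\bar u_k=\delta_0+\dots+\delta_k$, and consider
$$x_{k+1}=u_k-\bar u_k,\qquad \mathcal U=[0,\bar\delta],\qquad x_0=u_{-1}=0,$$
with stage and terminal cost $|x|^p$. Take the benchmark $\mu_k^\star\equiv\bar u_k$ and the solver $u_k=\bar u_k+\eta_k(u_{k-1}-\bar u_k)$. Assumptions 1 and 2 hold with $L=0$ and $a_k=\delta_k$. For every schedule, $x_{k+1}=-\varepsilon_k$, and so $\mathcal R_T=\sum_{k<T}\varepsilon_k^p$ exactly.

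## V. Application to Model Predictive Control

In the MPC scheme of [1, Sec. V], the input is the predicted input sequence and the benchmark is the exact MPC solution. The solver runs $\ell_k$ projected gradient steps. Thus $a_k=0$ and $\eta_k=\eta^{\ell_k}$ for a fixed $\eta\in(0,1)$. Two features need attention: the counts $\ell_k$ are integers, and changing them changes the trajectory.

### A. Whole Iterations

One iteration is now $\sigma=p\log(1/\eta)$ units of work. Put $\chi=e^{\sigma^2/8}$.

**Corollary 2.** *Restrict the online rule to $\ell_k\in\{0,1,2,\dots\}$, and let $(\alpha,\beta)$ satisfy (4).*

i. *There is a deterministic $(\eta^{-p}\alpha,\beta)$-competitive rule.*

ii. *For drifts and weights fixed in advance, there is a randomized rule that is $(\chi\alpha,\beta)$-competitive in expectation.*

iii. *Against integer hindsight schedules, the optimal randomized ratio lies in $[r^\star/\chi,\ \chi r^\star]$. It is therefore $r^\star+O((1-\eta)^2)$ as $\eta\to1$.*

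*Proof.* Round a real schedule $s$ with a single offset $U\in[0,1)$, as is standard for acknowledgment problems [14]:
$$\ell_k=\lfloor S_{k+1}(s)/\sigma+U\rfloor-\lfloor S_k(s)/\sigma+U\rfloor .$$
This can be done online. If a block of consecutive steps has real work $\sigma x$, it receives $N\in\{\lfloor x\rfloor,\lceil x\rceil\}$ iterations.

For $U=0$, the total work does not increase, and $N>x-1$ in every block. Hence each $\varepsilon_k$ grows by at most the factor $1/\eta$, and $E_T$ by at most $\eta^{-p}$.

For uniformly distributed $U$, we have $\mathbb EN=x$, so the expected work is unchanged. Hoeffding's lemma gives $\mathbb Ee^{-\sigma N}\le\chi e^{-\sigma x}$. Applying Minkowski's inequality to $\varepsilon_k=\sum_{j\le k}\delta_j\eta^{\ell_j+\dots+\ell_k}$ shows that the expected error cost is at most $\chi E_T(s)$.

Claims i and ii follow by running (6) with weights $\eta^{-p}w_k$ or $\chi w_k$, respectively, and rounding.

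For iii, the upper bound follows from ii. Conversely, suppose a rule has ratio $r$ against integer schedules. Rounding the hindsight schedule and averaging over $U$ shows that it has ratio $\chi r$ against real schedules. Theorem 2 then gives $\chi r\ge r^\star$. ∎

### B. Comparison Between Closed Loops

Let $p=1$ and $w_k=w$. Suppose every schedule must achieve a baseline rate $\bar\eta<1$, so that $\eta_k=\bar\eta e^{-s_k}$. In MPC, such a baseline is used to keep the state in the region where Assumption 1 holds [1], [2]. Apply the stopping rule through Remark 2, with $\gamma_k=\bar\eta$ and drift $\bar\eta\delta_k$. Define
$$\vartheta=\frac{2Lc_wL_u}{1-\rho}\cdot\frac{\bar\eta}{1-\bar\eta}.$$

**Corollary 3.** *Run the stopping rule and any schedule $\hat s$ in separate closed loops, from the same $x_0$, $u_{-1}$ and $\delta_0$. Let Assumptions 1 and 2 hold for both, and suppose $\alpha\vartheta<1$. If $E_T$ and $\hat E_T$ are their error costs, each computed on its own trajectory, then*
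$$(1-\alpha\vartheta)E_T+S_T(s)\le\alpha(1+\vartheta)\hat E_T+\beta S_T(\hat s).$$

*Proof.* Let $\hat x$ and $\hat\delta$ be the trajectory and drift generated by $\hat s$. The triangle inequality and (2) give
$$\sum_{k<T}|\delta_k-\hat\delta_k|\le2L\sum_{k<T}\|x_k-\hat x_k\|\le\frac{2Lc_wL_u}{1-\rho}\cdot\frac{E_T+\hat E_T}{w}.$$
The error cost of $\hat s$ is linear in the drift, with coefficients at most $w\bar\eta/(1-\bar\eta)$. Evaluated on $\delta$, it is therefore at most $\hat E_T+\vartheta(E_T+\hat E_T)$. Substitute this into (3). ∎

### C. Numerical Values

Equation (4) gives the following optimal pairs.

| Factor $\beta$ on hindsight work | 1.1 | 1.25 | 1.478 | 2 | 3 |
|---|---|---|---|---|---|
| Factor $\alpha$ on hindsight error cost | 4.329 | 2.146 | 1.478 | 1.135 | 1.025 |

The inverted pendulum example of [1] has $\eta^{40}\approx0.56$, so $\eta\approx0.986$. For $p=1$, Corollary 2 gives a deterministic ratio of about $1.50$ with whole iterations. It also determines the optimal randomized ratio to within $10^{-4}$. These are values of the formulas above, not simulation results.

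## VI. Conclusions

We determined exactly what is lost by allocating solver work online against the pathlength bound of [1], when the horizon is unannounced and the rate can be chosen freely. An explicit stopping tolerance is optimal for every power $p\ge1$ of the error, and the optimal ratio is $r^\star\approx1.4777$.

The guarantee compares error bounds, which can be conservative for a particular plant. Theorem 1 remains valid if the horizon is announced or a baseline rate is imposed, but we do not claim optimality in those cases. We also leave open the exact ratio for whole iterations at a fixed $\eta$, and the effect of a cap on the work per sample.

## Appendix

### Proof of Proposition 1

For $p=1$ and $v>0$, substituting $z=ve^{-\hat s_k}$ in the definition of $F_{\delta_k}$ gives
$$\Phi_{k-1}(0)+F_{\delta_k}(v)=\min_{0<z\le v}\{\log(v/z)+\Phi_{k-1}(z)+\kappa\delta_kz\}.$$
As in Lemma 1, $\Phi_{k-1}$ is differentiable and $z\,y_{k-1}(z)$ is nondecreasing. The derivative of the expression in braces has the sign of
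$$z\big(y_{k-1}(z)+\kappa\delta_k\big)-1 ,$$
which is nondecreasing in $z$.

Until this quantity reaches zero, the minimum is at $z=v$, and $F_{\delta_k}'(v)=y_{k-1}(v)+\kappa\delta_k$. Beyond that point the minimizer stays fixed, and $F_{\delta_k}'(v)=1/v$. Thus $F_{\delta_k}'(v)$ is the smaller of the two expressions, with at most one switch between them. The claim follows from (7). ∎

### Proof of Remark 3

The rule is well defined, because $s_ke^{s_k}=w_k(\varepsilon_{k-1}+\delta_k)^p$ has a unique nonnegative solution. Fix $\hat s$, and put $q_{-1}=0$ and $q_k=\max\{0,\ q_{k-1}+\hat s_k-s_k\}$. Then
$$q_{k-1}+\hat s_k-s_k=\max_{0\le j\le k}\sum_{i=j}^k(\hat s_i-s_i).$$

If this quantity is positive, then $s_k+q_k-q_{k-1}=\hat s_k$. Otherwise $q_k=0$, and $\hat s$ has done no more work than $s$ since each past arrival of drift. In that case $\varepsilon_k(\hat s)\ge\varepsilon_k(s)$, so $s_k\le w_k\varepsilon_k(\hat s)^p$.

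In both cases,
$$s_k+q_k-q_{k-1}\le\hat s_k+w_k\varepsilon_k(\hat s)^p .$$
Summing gives $S_T(s)\le E_T(\hat s)+S_T(\hat s)$. Since $E_T(s)=S_T(s)$, the rule has ratio $2$. ∎

## References

[1] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, "Closed-loop finite-time analysis of suboptimal online control," *IEEE Trans. Autom. Control*, 2025. arXiv:2312.05607.

[2] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, "On the finite-time behavior of suboptimal linear model predictive control," arXiv:2305.10085, 2023.

[3] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, 2020.

[4] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," *IEEE Trans. Autom. Control*, 2022.

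[5] N. Musavi, O. J. R. Chuy, M. Ornik, and M. T. Hale, "Computationally constrained first-order prediction-correction approach for time-varying convex optimization," arXiv:2610.38820, 2026.

[6] A. Ardestani-Jaafari, W. Hare, and Z. Huang, "Cost-aware iteration allocation for sequential multi-fidelity first-order optimization," arXiv:2610.14295, 2026.

[7] V. Srinivas and A. Blum, "Competitive strategies to use 'warm start' algorithms with predictions," arXiv:2405.03661, 2024.

[8] D. R. Dooly, S. A. Goldman, and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *J. ACM*, 2001.

[9] A. R. Karlin, C. Kenyon, and D. Randall, "Dynamic TCP acknowledgment and other stories about $e/(e-1)$," *Algorithmica*, 2003.

[10] S. S. Seiden, "A guessing game and randomized online algorithms," in *Proc. STOC*, 2000.

[11] S. Bhore, M. Pawłowski, and S. W. Umboh, "Online TCP acknowledgment under general delays," arXiv:2604.13428, 2026.

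[12] Z. Lotker, B. Patt-Shamir, and D. Rawitz, "Rent, lease, or buy: Randomized algorithms for multislope ski rental," *SIAM J. Discrete Math.*, 2012.

[13] A. Borodin and R. El-Yaniv, *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

[14] N. Buchbinder and J. Naor, "The design of competitive online algorithms via a primal-dual approach," *Found. Trends Theor. Comput. Sci.*, 2009.
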